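# What the $H^{-1}$ Residual Certifies: Sharp Low-Frequency Error Bounds for 2D Periodic Navier–Stokes Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral-Refiner fine-tunes a neural operator by minimizing the $H^{-1}$ norm of the Navier–Stokes residual, a norm chosen partly because it stresses low frequencies. We determine how well this loss controls them. The setting is the two-dimensional torus, with smooth data, an exact initial condition, a fixed time horizon, and the residual integrated over continuous time.

If the residual is at most $\eta$ and the viscosity is $\nu\le1$, the worst error in any fixed Fourier coefficient has order $\eta$ for $\eta\le\nu$, order $\eta^2/\nu$ for $\nu\le\eta\le\sqrt\nu$, and order $\eta/\sqrt\nu$ beyond. For large residuals it is asymptotic to exactly $\eta/\sqrt{2\nu}$, which is the bound that the energy inequality gives for the whole velocity field. Any fixed list of smooth snapshots can be interpolated with residual $O(\sqrt\nu)$. For $s>1$, no linear bound by the $H^{-s}$ residual holds for all predictions, even for one coefficient.

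## 1 Introduction

A residual loss is useful to the extent that a small value forces a small error. Cao, Brarda, Li and Xi (2025) fine-tune a spatiotemporal Fourier neural operator for the Navier–Stokes equations (NSE) with the $L^2(0,T;H^{-1})$ norm of the residual. Their Theorem 3.1 bounds the error by this norm, under closeness and coercivity assumptions. The underlying energy method loses a factor $\nu^{-1/2}$.

**The case for a negative norm.** In their Section 3.2, Cao et al. argue that the $H^{-1}$ weight suits operator learning because the observed errors lie mostly at low frequencies. For the Stokes equations this argument can be made exact. A residual $\eta$ causes an error of at most $|k|\sqrt T\,\eta$ in the mode $k$, whatever the viscosity. One may therefore hope to improve their estimate for the low modes of NSE, and to gain more from a more negative norm.

**The effect of convection.** An oscillation of unit amplitude at frequency $\nu^{-1/2}$ can be sustained by a residual of size $\sqrt\nu$, while its Reynolds stress moves the large scales by an amount of order one. We show that this mechanism determines the worst low-frequency error around every smooth flow. We also show that energy can pass from fine scales into a single low mode with asymptotically no loss.

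**Main contributions.** All results are in the setting of Section 2. Appendix B reviews earlier work.

- **The sharp error–residual relation.** We prove matching upper and lower bounds for the error in any fixed smooth observable, at all residual sizes and all $\nu\le1$. The order of the energy estimate can be improved precisely when $\eta\ll\sqrt\nu$.
- **The exact constant.** For each single Fourier mode, the worst ratio of error to residual tends to $(2\nu)^{-1/2}$ as the residual grows, however short the time horizon.
- **Other negative norms.** For $0\le s\le1$, the least $H^{-s}$ residual needed to pass through fixed smooth snapshots with order-one error has order $\nu^{s/2}$. For $s>1$, no linear estimate holds for all predictions.

## 2 The Certification Problem for Navier–Stokes Equations

Let $\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$ carry the normalized measure. Let $\mathcal V$ be the space of smooth, mean-zero, divergence-free fields, and let $\mathbb P$ be the $L^2$ projection onto its closure. Write $\|g\|_s^2=\sum_{k\ne0}|k|^{2s}|\hat g(k)|^2$, $\|g\|=\|g\|_{L^2}$, and

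$$\mathcal N_\nu(v)=\partial_tv+\mathbb P(v\cdot\nabla v)-\nu\Delta v .$$

Fix $T>0$, $u_0\in\mathcal V$ and a smooth force $f:[0,T]\to\mathcal V$, all independent of $\nu\in(0,1]$. The true solution $u$ satisfies $\mathcal N_\nu(u)=f$ and $u(0)=u_0$.

A *path* is a continuous, piecewise smooth map from a compact time interval into $\mathcal V$. A *prediction* is a path $v$ on $[0,T]$ with $v(0)=u_0$. Its residual norms are

$$\eta_s(v)=\|\mathcal N_\nu(v)-f\|_{L^2(0,T;H^{-s})}.$$

The velocity estimator of Cao et al., tested on divergence-free fields, is $\eta_1$. The $H^{-1}$ norm of the vorticity residual is $\eta_0$.

For $\phi\in\mathcal V$ with $\|\phi\|=1$, the best guarantee that the loss can give for the observable $\phi$ is

$$E_\nu(\eta;\phi)=\sup\big\{|(v(T)-u(T),\phi)|:\ v\text{ is a prediction with }\eta_1(v)\le\eta\big\}.$$

A *Fourier mode* is a field $\phi=\sqrt2\,|k|^{-1}k^\perp\sin(k\cdot x+\beta)$ with $k\in\mathbb Z^2\setminus\{0\}$ and $\beta\in\mathbb R$.

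## 3 Sharp A Posteriori Estimates

### 3.1 The worst error in a smooth observable

**Theorem 3.1 (Three regimes).** *Let $\phi\in\mathcal V$ with $\|\phi\|=1$. For all $\nu\in(0,1]$ and $\eta>0$,*

$$E_\nu(\eta;\phi)\simeq\begin{cases}\eta,&\eta\le\nu,\\ \eta^2/\nu,&\nu\le\eta\le\sqrt\nu,\\ \eta/\sqrt\nu,&\sqrt\nu\le\eta.\end{cases}$$

*The constants in both directions depend only on $u_0,f,T,\phi$.*

### 3.2 The exact constant for a Fourier mode

**Theorem 3.2 (Exact constant).** *Let $\phi$ be a Fourier mode. Uniformly in $\nu\in(0,1]$,*

$$\frac{\sqrt{2\nu}\,E_\nu(\eta;\phi)}{\eta}\to1\qquad\text{as}\qquad\frac{\eta}{\sqrt\nu+\|f\|_{L^2H^{-1}}}\to\infty .$$

*If $u_0=0$ and $f=0$, then for every $T>0$ and $\nu\in(0,1]$, the inequalities*

$$\|v(T)\|\le C\,\eta_1(v)\qquad\text{and}\qquad|(v(T),\phi)|\le C\,\eta_1(v),$$

*required for all predictions, have the same optimal constant $C=(2\nu)^{-1/2}$.*

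We deduce this by scaling from the following construction.

**Theorem 3.3 (Lossless transfer between scales).** *For every Fourier mode $\phi$ and $\varepsilon>0$ there are $T_\varepsilon,\nu_\varepsilon>0$ with the following property. For each $\nu\le\nu_\varepsilon$ there are paths $v^-$ from $\phi$ to $0$ and $v^+$ from $0$ to $\phi$, of duration at most $T_\varepsilon$, such that*

$$\|\mathcal N_\nu(v^-)\|^2_{L^2H^{-1}}\le2\nu\varepsilon,\qquad\|\mathcal N_\nu(v^+)\|^2_{L^2H^{-1}}\le2\nu(1+\varepsilon).$$

No path from $0$ to $\phi$ has squared residual below $2\nu$. The reversed heat flow approaches this value only over times much longer than $1/(\nu|k|^2)$, whereas $T_\varepsilon$ does not depend on $\nu$.

### 3.3 Prescribed snapshots and other negative norms

**Theorem 3.4 (The scale of losses).**

*(a) Fix $0<t_1<\dots<t_n=T$ and $b_1,\dots,b_n\in\mathcal V$. For each $\nu\in(0,1]$ there is a prediction with $v(t_m)=b_m$ for all $m$ and*

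$$\eta_s(v)\le C\nu^{s/2}\qquad(0\le s\le2).$$

*For $0\le s\le1$, every prediction through these snapshots satisfies $\eta_s(v)\ge c\,\nu^{s/2}\max_m\|b_m-u(t_m)\|$. Here $c,C>0$ are independent of $\nu$.*

*(b) Fix $\nu\in(0,1]$, $s\ge0$ and $0\ne\phi\in\mathcal V$. An estimate $|(v(T)-u(T),\phi)|\le C\eta_s(v)$ holds for all predictions if and only if $s\le1$.*

**Interpretation of the results.** Once $\eta\lesssim\nu$, the loss certifies low frequencies with a constant independent of $\nu$, as it does for Stokes flow. This benefit decreases between $\nu$ and $\sqrt\nu$. At the level $\sqrt\nu$ it is gone, and the snapshots can be arbitrary. For large residuals, asking about only the lowest mode does not improve even the constant in the energy inequality.

## 4 Conclusion and Limitations

We have determined the worst-case low-frequency guarantee of the $H^{-1}$ residual for smooth periodic flows. The results concern the continuous-time estimator. They do not say which predictions a training algorithm produces, and we do not track how the constants depend on the flow, $T$ or $\phi$.

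The exact constant is proved only for single Fourier modes. Theorem 3.2 and the negative part of Theorem 3.4(b) use predictions far from the solution, so they do not contradict estimates that assume closeness. We leave open whether, at fixed viscosity and for $1<s\le2$, the convergence $\eta_s\to0$ forces weak convergence to the solution.

## Appendix A: Notations

We write $\nabla^\perp=(-\partial_2,\partial_1)$, $(\operatorname{div}M)_i=\partial_jM_{ij}$ and $(\nabla w)_{ij}=\partial_jw_i$. Every torus carries the normalized measure. The brackets $\langle\cdot\rangle$ denote the average over the fast periodic variables. The *action* of a path is

$$\mathcal A_\nu(v)=\frac1{2\nu}\int\|\mathcal N_\nu(v)\|_{-1}^2\,dt .$$

It is additive under concatenation. We fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=0$ on $(-\infty,-2]$ and $\chi=1$ on $[-1,\infty)$.

## Appendix B: Literature Review and Motivations

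**Residual estimates.** Upper bounds by the residual appear in Cao et al. (2025) and, for physics-informed networks, in De Ryck, Jagtap and Mishra (2024). Burman and Heimann (2026) assess large eddy simulations through the spectrum and negative norms of the residual. Our upper bounds combine the energy method with the standard duality argument (Becker and Rannacher, 2001). The main work lies in the lower bounds.

**Convex integration.** Cancelling a stress by fast steady oscillations is the method of De Lellis and Székelyhidi (2013). We use transported phases as in Daneri and Székelyhidi (2017), and gluing in time as in Isett (2018).

The strongest earlier lower bound we know of follows from Giri and Radu (2024), who construct two-dimensional $C^\alpha$ Euler flows starting from rest for every $\alpha<1/3$. Mollification at scale $\ell$ gives $\eta_1\lesssim\ell^{2\alpha}+\nu\ell^{\alpha-1}$. This yields an order-one error around the zero solution with residual $O(\nu^\gamma)$, for every $\gamma<1/2$. Our results reach the endpoint exponent around every smooth flow.

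The endpoint uses cells that remain exactly steady under deformation. We build them with a cubic vorticity–streamfunction relation, an idea used near Kolmogorov flow by Coti Zelati, Elgindi and Widmayer (2023).

**Control and large deviations.** Shnirelman (1999) studies how to steer ideal flows of equal energy and momentum into one another by forces small in $L^2$. Theorem 3.3 is in that spirit, but it requires viscous dissipation and a force much smaller than $\sqrt\nu$ in $H^{-1}$. Up to normalization, $\mathcal A_\nu$ is the rate function of Quastel and Yau (1998) and of Gess, Heydecker and Wu (2023), and its time-reversal identity is known in that setting. The amplification of a wave tilted against a shear is due to Orr (1907).

## Appendix C: Assumptions and Proofs

We use one classical fact (Majda and Bertozzi, 2002). With smooth data and force, the two-dimensional periodic Euler and Navier–Stokes equations have global smooth solutions. On bounded time intervals, these are bounded in every $C^m$ norm, uniformly for $\nu\in[0,1]$ and for data and forces in bounded subsets of $C^\infty$. The Euler equations can also be solved backward in time.

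**Lemma C.1 (Symmetries).**

*(i) If $v_\rho(t)=\rho v(\rho t)$ with $\rho>0$, then $\mathcal N_{\rho\nu}(v_\rho)(t)=\rho^2\mathcal N_\nu(v)(\rho t)$ and $\mathcal A_{\rho\nu}(v_\rho)=\rho^2\mathcal A_\nu(v)$.*

*(ii) If $v^*(t)=-v(T-t)$, then $\mathcal A_\nu(v^*)=\mathcal A_\nu(v)+\|v(0)\|^2-\|v(T)\|^2$. In particular,*

$$\|v(T)\|^2\le\|v(0)\|^2+\mathcal A_\nu(v).\tag{C.1}$$

*Proof.* Part (i) is a substitution. For (ii), the two residuals at corresponding times are $\mathcal N_0(v)\mp\nu\Delta v$. Their squared $H^{-1}$ norms differ by $4\nu(\mathcal N_0(v),v)=2\nu\frac d{dt}\|v\|^2$. ∎

### C.1 Proofs of Theorems 3.1 and 3.4

Let $k_1=(1,2)$ and $k_2=(2,1)$. For a pair of vectors $\xi=(\xi_1,\xi_2)$, put $\nabla_\xi=\xi_1\partial_{y_1}+\xi_2\partial_{y_2}$, where $y\in\mathbb T^2$.

**Lemma C.2 (Deformable steady cells).** *For $\xi$ near $(k_1,k_2)$ and small symmetric trace-free matrices $S$, there are functions $\Psi(\xi,S;y)$ and $P(\xi,S;y)$, smooth in all variables, with the following properties. The function $\Psi$ is even and has mean zero in $y$. The field $W=\nabla_\xi^\perp\Psi$ satisfies*

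$$\operatorname{div}_\xi(W\otimes W+PI)=0 .$$

*The trace-free part of $\langle W\otimes W\rangle$ equals $\Sigma_0-S$, where $\Sigma_0$ is a fixed matrix.*

*Proof.* Work with cosine series in $m_1y_1+m_2y_2$, where $m_1+m_2$ is odd. This class is closed under cubing. We solve

$$\Delta_\xi\Psi+c_1\Psi+c_3\Psi^3=0,\qquad\Psi=a_1\cos y_1+a_2\cos y_2+\widetilde\Psi,$$

with $\widetilde\Psi$ orthogonal to $\cos y_1$ and $\cos y_2$. At $\xi=(k_1,k_2)$, the triple $(\widetilde\Psi,c_1,c_3)=(0,5,0)$ is a solution for every $a$. Since

$$|m_1k_1+m_2k_2|^2=m_1^2+m_2^2+4(m_1+m_2)^2,$$

the kernel of $\Delta_\xi+5$ there is spanned by $\cos y_1$ and $\cos y_2$. The projections of $\Psi$ and $\Psi^3$ onto this kernel have coefficients

$$(a_1,a_2)\qquad\text{and}\qquad\big(\tfrac34a_1^3+\tfrac32a_1a_2^2,\ \tfrac34a_2^3+\tfrac32a_1^2a_2\big).$$

Their determinant is $\frac34a_1a_2(a_1^2-a_2^2)$, which is nonzero at $a=(1,2)$. The linearization in $(\widetilde\Psi,c_1,c_3)$ is therefore an isomorphism from $H^2\times\mathbb R^2$ onto $L^2$ within this class.

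The implicit function theorem gives a solution depending smoothly on $(\xi,a)$. Elliptic regularity makes it smooth in $y$ as well. It is a steady Euler flow with $P=-\frac12|W|^2-\frac12c_1\Psi^2-\frac14c_3\Psi^4$.

At $\xi=(k_1,k_2)$ we have $\langle W\otimes W\rangle=\frac12\sum_ja_j^2\,k_j^\perp\otimes k_j^\perp$. The two matrices in this sum have linearly independent trace-free parts. Let $\Sigma_0$ be the trace-free part of the sum at $a=(1,2)$. A second application of the implicit function theorem determines $a=a(\xi,S)$. ∎

**Lemma C.3 (Exact steering).** *Let $u:[0,T]\to\mathcal V$ range over a bounded subset of $C^\infty([0,T]\times\mathbb T^2)$, and let $g\in\mathcal V$ range over a bounded subset of $C^\infty$. There is a constant $C$ such that, for all $A,\nu\in(0,1]$, some path $v$ satisfies $v(0)=u(0)$, $v(T)=u(T)+Ag$ and*

$$\|\mathcal N_\nu(v)-\mathcal N_\nu(u)\|_{L^2H^{-s}}\le C\sqrt A\,\nu^{s/2}\qquad(0\le s\le2).$$

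*Proof. Step 1: gluing.* Solve $\mathcal N_0(u+d)=\mathcal N_0(u)$ backward from $d(T)=Ag$. Sobolev energy estimates for the difference give $d=O(A)$ in every $C^m$ norm.

Fix a small $\tau\in(0,T)$. Let $\zeta(t)\in[0,1]$ be smooth, equal to $0$ for $t\le T-2\tau/3$ and to $1$ for $t\ge T-\tau/3$. Set $U=u+\zeta d$. Then

$$\mathcal N_0(U)-\mathcal N_0(u)=\zeta'd+(\zeta^2-\zeta)\mathbb P(d\cdot\nabla d)=:r .$$

Put $\rho=\Lambda A$ and $S=\rho^{-1}(\nabla+\nabla^{\mathsf T})\Delta^{-1}r$. The matrix $S$ is symmetric and trace-free, and $r=\rho\operatorname{div}S$.

Let $\Theta_j$ solve $(\partial_t+U\cdot\nabla)\Theta_j=0$ with $\Theta_j(T)=k_j\cdot x$. The bound on $\nabla U$ is independent of $\tau$. Choose first $\tau$ small and then $\Lambda$ large, so that Lemma C.2 applies to $(\nabla\Theta,S)$ on $[T-\tau,T]$. Both choices, and all derivative bounds on $(\nabla\Theta,S)$, are uniform.

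*Step 2: the oscillation.* Let $K=\lceil\nu^{-1/2}\rceil$. For a function $G(t,x,y)$ write $[G]=G(t,x,K\Theta)$. Evaluate $\Psi,W,P$ at $(\nabla\Theta,S)$. Take $\chi_0\in C_c^\infty(T-\tau,T)$ equal to one on the time support of $S$, and set

$$v=U+w,\qquad w=\sqrt\rho\,\chi_0K^{-1}\nabla^\perp[\Psi]=\sqrt\rho\,\chi_0\,[W+K^{-1}\widetilde W],\qquad\widetilde W=\nabla_x^\perp\Psi .$$

This path has the required endpoints.

Call $[G]$ *oscillatory* if $\langle G\rangle=0$ and each derivative of $G$ is uniformly bounded. Then $\|[G]\|_{-s}\le CK^{-s}$ for $0\le s\le2$. For $s=2$, expand $G$ in a Fourier series in $y$ and integrate by parts twice against a test function, using $|\nabla(m\cdot\Theta)|\ge c|m|$. The case $s=0$ is immediate, and the remaining cases follow by interpolation.

*Step 3: the residual.* We have

$$\mathcal N_\nu(v)-\mathcal N_\nu(u)=r-\nu\zeta\Delta d+\mathbb P\big((\partial_t+U\cdot\nabla)w+w\cdot\nabla U-\nu\Delta w\big)+\mathbb P\operatorname{div}(w\otimes w).$$

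The terms linear in $w$ equal $\sqrt\rho$ times an oscillatory term, because $\Theta$ is transported and $\nu K^2\le4$. After removing the factor $\rho\chi_0^2$, the quadratic term has three parts.

- With $M=W\otimes W+PI$, steadiness gives $\operatorname{div}[M]=[\operatorname{div}_xM]$. This is $\operatorname{div}\langle M\rangle$ plus an oscillatory term. Moreover $\rho\chi_0^2\,\mathbb P\operatorname{div}\langle M\rangle=-r$.
- The term $K^{-1}\operatorname{div}[W\otimes\widetilde W+\widetilde W\otimes W]$ is oscillatory, since $W$ is odd and $\widetilde W$ is even in $y$.
- The term $K^{-2}\operatorname{div}[\widetilde W\otimes\widetilde W]$ is oscillatory up to an error $O(K^{-2})$.

Thus $r$ cancels, and what remains is $O(\sqrt A\,K^{-s}+A\nu)$ in $H^{-s}$. ∎

**Proof of Theorem 3.1.** *Upper bounds.* Let $e=v-u$ and $R=\mathcal N_\nu(v)-f$. For $0\le s\le1$, interpolation gives $\|e\|_s\le\nu^{-s/2}(\|e\|+\sqrt\nu\|e\|_1)$. Hence

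$$\tfrac12\tfrac d{dt}\|e\|^2+\nu\|e\|_1^2\le\|\nabla u\|_\infty\|e\|^2+\nu^{-s/2}\|R\|_{-s}\big(\|e\|+\sqrt\nu\|e\|_1\big).$$

The inequalities of Young and Grönwall yield

$$\sup_t\|e(t)\|\le C\nu^{-s/2}\eta_s(v).\tag{C.2}$$

Let $\Phi$ solve the backward adjoint of the linearization at $u$, with $\Phi(T)=\phi$. Energy estimates bound $\Phi$ in $L^\infty H^3$ uniformly in $\nu$. Therefore

$$|(e(T),\phi)|=\Big|\int_0^T(R,\Phi)+(e\otimes e,\nabla\Phi)\,dt\Big|\le C\big(\eta_1+\eta_1^2/\nu\big).$$

Together with (C.2) for $s=1$, this proves all three upper bounds.

*Lower bounds.* For $A\le1$, the prediction $u+A(t/T)\phi$ has $\eta_1\le CA$. So $E_\nu\ge c\eta$ for $\eta\le1$. Lemma C.3 with $g=\phi$ gives $E_\nu\ge c\min(1,\eta^2/\nu)$.

For $A\ge1$, the fields $A^{-1}u(T+(t-T)/A)$, $0\le t\le T$, form a bounded family. Apply Lemma C.3 to them with amplitude one, $g=\phi$ and viscosity $\nu/A$. Scale back by Lemma C.1(i), and follow $u$ before time $T-T/A$. This gives a prediction with

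$$v(T)-u(T)=A\phi,\qquad\eta_s(v)\le CA^{(3-s)/2}\nu^{s/2}\quad(0\le s\le2).\tag{C.3}$$

Taking $s=1$ gives $E_\nu\ge c\eta/\sqrt\nu$ for $\eta\ge C\sqrt\nu$. The previous bound covers $\sqrt\nu\le\eta\le C\sqrt\nu$. ∎

**Proof of Theorem 3.4.** For (a), put $t_0=0$ and $b_0=u_0$. On $[t_{m-1},t_m]$, apply Lemma C.3 to the exact solution starting from $b_{m-1}$. Take $A=1$, and let $g$ be $b_m$ minus the final value of that solution. Concatenating these paths proves the upper bound. The lower bound is (C.2).

For (b), the case $s\le1$ follows from (C.2). For $1<s\le2$, let $A\to\infty$ in (C.3). For $s>2$, use $\eta_s\le\eta_2$. ∎

### C.2 Proof of Theorem 3.3

We construct the decaying path and then reverse time. A weak seed wave draws energy from the Fourier mode. When the wave reaches its greatest amplitude, a second, much finer wave absorbs that energy and loses it to viscosity. The first wave has a zigzag profile, which makes this second transfer almost exact.

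Both stages use the next computation. Its coordinates $(x,y)$ have periods $2\pi/N$ and $2\pi$, where $N$ is real. For integer $N$, the norms agree with those on $\mathbb T^2$.

**Lemma C.4 (A wave on a shear).** *Let $F(\theta)$ be smooth, $2\pi$-periodic and of mean zero. Let $X(t,y)$ and $B(t,y)$ be smooth on $I\times\mathbb T$, with $I$ compact and $X$ of mean zero in $y$. Assume that*

$$X_{tt}+\langle F'^2\rangle\,\partial_y(B^2X_y)=0.\tag{C.4}$$

*Put $\theta=N(x-X)$, $q=1+X_y^2$, $Q=qB$ and*

$$v=X_te_1+\nabla^\perp\big(N^{-1}BF(\theta)\big).$$

*If $N\to\infty$ and $\nu N^2\to\sigma>0$, then*

$$\mathcal A_\nu(v)\to\frac1{2\sigma}\int_I\!\int_{\mathbb T}q^{-2}\big\langle(Q_tF-\sigma qQF''+\partial_\theta^{-2}\Xi)^2\big\rangle\,dy\,dt,\tag{C.5}$$

*where $\Xi=BQ_yF'F''-QB_yFF'''$.*

*Proof.* The wave velocity is $w=(X_yBF'-N^{-1}B_yF,\ BF')$, so $\langle w_1w_2\rangle=\langle F'^2\rangle B^2X_y$. By (C.4), the $x$-average of $\mathcal N_\nu(v)$ is $-\nu X_{tyy}e_1$. It contributes $O(\nu)$ to the action.

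As a function of $(t,y,\theta)$, the wave vorticity is $NQF''+O(1)$. The phase $\theta$ is transported by the shear, and the map $(x,y)\mapsto(\theta,y)$ has Jacobian $N$. The part of $\operatorname{curl}\mathcal N_\nu(v)$ with zero $x$-average is therefore $Ng_N$, where

$$g_N\to Q_tF''-\sigma qQF''''+\Xi\quad\text{in }C^\infty(t,y,\theta).$$

Now $\Delta(N^{-2}q^{-1}\partial_\theta^{-2}g_N)=g_N+O(N^{-1})$. The remainder contains only $x$-frequencies of modulus at least $N$. Hence

$$\Delta^{-1}g_N=N^{-2}q^{-1}\partial_\theta^{-2}g_N+O(N^{-3})\quad\text{in }L^2 .$$

The claim follows from $\|\mathcal N_\nu(v)\|_{-1}=\|\Delta^{-1}\operatorname{curl}\mathcal N_\nu(v)\|$. ∎

**The zigzag profile.** Fix a smooth, odd, nondecreasing function $\varsigma$ with $\varsigma'(0)>0$ and $\varsigma=1$ on $[1,\infty)$. For $0<h\le1/2$, let $F=F_h$ be the periodic mean-zero solution of

$$F''(y)=\varsigma(h^{-1}\cos y).$$

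Thus $F'$ is a zigzag with rounded corners. Uniformly in $h$,

$$|F|+|F'|+|F''|\le C,\qquad\langle F'^2\rangle\ge c,\qquad|F'''|\le C/h.\tag{C.6}$$

The function $F$ is odd about $\pm\pi/2$ and strictly convex between these points. So $F$ and $F''$ have opposite signs and the same simple zeros, and $m=-F/F''$ is smooth and positive.

The corner set $\Gamma=\{|\cos y|<h\}$ has measure $O(h)$. On $\Gamma$ we have $|F|\le C|\cos y|$ and $|F''|\ge c|\cos y|/h$, so $m\le Ch$. Off $\Gamma$ we have $|F''|=1$ and $m\le C$.

In the next lemma, $\nabla_N=(\partial_\theta,N\partial_z)$ is the gradient in the spatial coordinates $(\theta,z/N)$, where $(\theta,z)\in\mathbb T^2$.

**Lemma C.5 (Stopping a zigzag).** *For every $\varepsilon>0$ there are $h,\sigma,\tau_1>0$ and smooth functions $\alpha,B,Y$, independent of $N$, such that*

$$\Psi=\alpha(\tau)F_h(\theta)+N^{-1}B(\tau,\theta)\cos\big(z+NY(\tau,\theta)\big)\tag{C.7}$$

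*and $W=\nabla_N^\perp\Psi$ have the following properties.*

1. *We have $(\alpha,B)=(1,0)$ for $\tau\le0$, and $(\alpha,B)=(0,0)$ for $\tau\ge\tau_1$.*
2. *The average of $W_1W_2$ over $(\theta,z)$ vanishes at every time.*
3. *With $\mu=\sigma N^{-2}$, the action on $[0,\tau_1]$ satisfies $\mathcal A_\mu(W)\le\varepsilon$ for all large real $N$.*

*Proof. Step 1: an ordinary differential equation.* For large $M$, put

$$\sigma=M^{-3},\qquad b(t)=\chi(t/M)\,\chi(-t/M^4)\,e^{-\sigma t}.$$

Then $0\le b\le2$, and $b\ge1/2$ on $[-M,M]$. With $p=1+G^2$, solve

$$\dot G=-\lambda Gp^{-1/2},\qquad\dot\lambda=(\lambda^2-b^2)p^{-3/2}$$

backward from $t=2M^4$, starting with $\lambda=0$ and $G=G_1>0$. Differentiating the first equation gives

$$\ddot G=(b/p)^2G.\tag{C.8}$$

The interval $0\le\lambda\le2$ is invariant in backward time. Hence the solution exists for all earlier times, $G$ is nonincreasing, and $G_1\le G(0)\le e^{4M^4}G_1$. By continuity we can choose $G_1$ so that $G(0)=1$.

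On $[0,M]$ we have $p\le2$. There $\lambda$ increases in backward time at a rate above $1/16$ as long as $\lambda\le1/4$. It cannot fall below $1/4$ again while $b\ge1/2$. Thus $\lambda\ge1/4$ on $[-M,M-4]$, which implies

$$G\ge M/6\quad(t\le-M),\qquad G\le Ce^{-M/6}\quad(t\ge M).\tag{C.9}$$

On $[-2M,-M]$ we then have $|\dot\lambda|\le CM^{-3}$. So $c_0=-\dot G(-2M)\ge1/5$ for large $M$.

*Step 2: the path.* Apply Lemma C.4 on $[-2M,2M^4]$, with wave profile $\sqrt2\cos\theta$ and

$$X=-G(t)F_h'(y),\qquad B=(b/p)\sqrt{m(y)} .$$

Since $B^2X_y=(b/p)^2GF_h$, equation (C.8) implies (C.4). The same formula shows that the product of the two velocity components has spatial mean zero. The path runs from $c_0F_h'(y)e_1$ to $0$, and it extends smoothly as a constant at both ends.

*Step 3: the action.* For this wave profile, $\Xi=q_yB^2\sin2\theta$. Off $\Gamma$ we have $q=p$, $\Xi=0$ and $Q=b\sqrt m$. The contribution of this region to (C.5) is at most

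$$\frac C\sigma\int\frac{(\dot b+\sigma pb)^2}{p^2}\,dt\le\frac C\sigma\int\frac{(\dot b+\sigma b)^2}{p^2}\,dt+C\sigma\int b^2\min(1,G^4)\,dt .$$

By (C.9), the first integrand on the right is $O(M^{-6})$ on $[-2M,-M]$. It is exponentially small on $[M^4,2M^4]$ and zero elsewhere. The last integral is $O(M)$, again by (C.9). The total is $O(M^{-2})$.

On $\Gamma$, the quantities $q$, $Q$, $Q_t$ and $q_yB^2$ are bounded by a constant $C_M$ independent of $h$, because $m\le Ch$ and $|F_h'''|\le C/h$. The limiting action is thus at most $CM^{-2}+C_Mh$.

Choose $M$ and then $h$ so that this is below $\varepsilon/50$. Scale by $1/c_0$ as in Lemma C.1(i), which replaces $\sigma$ by $\sigma/c_0$ and multiplies the action by at most $25$. Finally, shift time and interchange the two spatial axes. The stream function then has the form (C.7). ∎

We now run this process at a fine scale, with variable amplitude and inside a background shear.

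**Lemma C.6 (Removing a modulated zigzag).** *Let $\varepsilon$ and $F=F_h$ be as in Lemma C.5. Let $U,a\in C^\infty(\mathbb T)$, with $U$ of mean zero and $a>0$. Let $K=K(\nu)$ be integers with $\nu K^2\to\sigma_1>0$. Then there are paths of duration $O(K^{-1})$ from*

$$U(x_2)e_1+K^{-1}\nabla^\perp\big(a(x_2)F(Kx_1)\big)\qquad\text{to}\qquad U(x_2)e_1$$

*with $\limsup_{\nu\to0}\mathcal A_\nu\le5\varepsilon\|a\|^2$.*

*Proof. Step 1: the cell stress.* Let $\mathsf J$ be the matrix for which $\operatorname{div}(\psi\mathsf J)=\nabla^\perp\psi$. Define

$$\mathsf M=\Psi_\tau\mathsf J+W\otimes W-\mu\nabla_NW .$$

The cell residual is $r=\mathbb P\operatorname{div}_N\mathsf M$. Put $\mathsf E=\nabla_N\Delta_N^{-1}r$, so that $\|\mathsf E\|=\|r\|_{-1}$. For a suitable mean-zero $P$, the rows of $\mathsf M-\mathsf E-PI$ are divergence-free. Therefore

$$\mathsf M=\mathsf E+PI+\langle\mathsf M\rangle+\nabla_N^\perp\mathsf H,\tag{C.10}$$

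where $\mathsf H$ is a pair of mean-zero stream functions, one for each row. By property 2 of Lemma C.5, $\langle\mathsf M\rangle_{12}=0$.

Let $D$ be any of the operators $1,\partial_\tau,\partial_\theta,\partial_z,N\partial_N$. We claim that

$$\|D\mathsf H\|_{L^2(\theta,z)}\le C\qquad(\tau\ge0,\ N\ge1).\tag{C.11}$$

By (C.7), we can write $\mathsf M=\sum_{|l|\le2}\mathsf M_l(\tau,\theta,N^{-1})e^{il(z+NY)}$, with coefficients that are smooth and polynomial in $N^{-1}$. Applying $D$ gives $O(1)$ for $l=0$ and $O(N)$ for $l\ne0$.

The map $\mathsf M\mapsto\mathsf H$ is a Fourier multiplier whose symbol is smooth and homogeneous of degree $-1$ in the frequency $(j,Nl)\ne0$. The symbol and its $N\partial_N$ derivative are $O(1)$ for $l=0$ and $O(N^{-1})$ for $l\ne0$. This proves (C.11).

Each of $g=\mathsf E$ and $g=D\mathsf H$ is a trigonometric polynomial of degree at most two in $z$. The Cauchy–Schwarz inequality gives

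$$\sup_z\int_{\mathbb T}|g|^2\,d\theta\le5\|g\|_{L^2(\theta,z)}^2 .\tag{C.12}$$

*Step 2: modulation.* Set

$$N(x_2)=\Big(\frac{\sigma a(x_2)}{K\nu}\Big)^{1/2}\simeq K^{1/2},\qquad z(x_2)=K\int_0^{x_2}N(y)\,dy+c_Kx_2 .$$

Here $dy$ is ordinary length, and $c_K\in[0,1)$ is chosen so that $z(2\pi)\in2\pi\mathbb Z$. Note that $a\mu=K\nu$. For $0\le t\le t_*=\tau_1/(K\min a)$ and a function $g(\tau,\theta,z,N)$, now write

$$[g]=g\big(Ka(x_2)t,\ K(x_1-tU(x_2)),\ z(x_2),\ N(x_2)\big).$$

The chain rule gives $(\partial_t+U\partial_1)[g]=Ka[g_\tau]$ and

$$\nabla[g]=K[\nabla_Ng]+\Big(Kta'[g_\tau]-KtU'[g_\theta]+c_K[g_z]+\frac{a'}{2a}[Ng_N]\Big)e_2.\tag{C.13}$$

The coefficients in parentheses are bounded, together with their $x_2$-derivatives.

Define $\psi=K^{-1}a[\Psi]$, $w=\nabla^\perp\psi$ and $v=Ue_1+w$. This path has the stated endpoints. Applying one of the operators $D$ or $\nabla_N$ to $\Psi$ gives $O(1)$, and applying two gives $O(N)$. By (C.13),

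$$w=a[W]+O(K^{-1}),\qquad\nu\nabla w=a^2[\mu\nabla_NW]+O(\nu N).$$

We also have the exact identity

$$(\partial_t+U\partial_1)w+w\cdot\nabla(Ue_1)=\nabla^\perp(a^2[\Psi_\tau])+2\partial_1(U'\psi)e_1 .$$

Since $\psi=O(K^{-1})$ and $\nu\simeq K^{-2}$, it follows that

$$\mathcal N_\nu(v)=\mathbb P\operatorname{div}(a^2[\mathsf M])+O(K^{-1})\quad\text{in }H^{-1}.$$

*Step 3: the action.* Insert (C.10). The projection removes the term containing $P$. The matrix $a^2[\langle\mathsf M\rangle]$ is independent of $x_1$ and has zero $(1,2)$ entry, so its divergence is also a gradient. By (C.11)–(C.13),

$$a^2[\nabla_N^\perp\mathsf H]=\nabla^\perp(K^{-1}a^2[\mathsf H])+O(K^{-1})\quad\text{in }L^2,$$

and the first term on the right has divergence-free rows. Hence

$$\|\mathcal N_\nu(v)\|_{-1}\le\|a^2[\mathsf E]\|+CK^{-1}.$$

The remainder is negligible, because $\nu^{-1}t_*K^{-2}\to0$. For each fixed $x_2$ and small $\nu$, (C.12) and Lemma C.5 give

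$$\frac1{2\nu}\int_0^{t_*}\!\!\int_{\mathbb T}a^4|[\mathsf E]|^2\,dx_1\,dt\le\frac{5a^3}{2K\nu}\int_0^{\tau_1}\|r\|_{-1}^2\,d\tau=5a^2\mathcal A_\mu(W)\le5\varepsilon a^2 .$$

Integration in $x_2$ completes the proof. ∎

Let $\phi_0=\sin(x_2)e_1$.

**Lemma C.7 (One cycle).** *There is an absolute constant $C$ with the following property. For every $\varepsilon\in(0,1)$ there are $\delta\in(0,1)$ and paths from $(1+\delta^2)\phi_0$ to $\phi_0$ whose durations stay bounded as $\nu\to0$, and for which*

$$\limsup_{\nu\to0}\mathcal A_\nu\le C\varepsilon\delta^2 .$$

*Proof.* Take $F=F_h$ from Lemma C.5. Put $L=1/\varepsilon$, $\sigma_1=L^{-2}$ and $I=[-2L,0]$. Define

$$q_0=1+t^2\cos^2y,\qquad Q_0=\chi(t/L)\,a_0(y),\qquad b=Q_0/q_0,$$

where $a_0>0$ is determined by $\int_I|t|\,b^2\,dt=1$ for every $y$. Restricting this integral to $[-L,0]$ gives

$$a_0^2\le2L^{-2}(1+L^2\cos^2y)\le4.\tag{C.14}$$

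Let $X_1$ solve $\partial_t^2X_1=-\partial_y(t\,b^2\cos y)$ with zero Cauchy data at $t=0$. The normalization of $a_0$ gives $\partial_tX_1(-2L)=\sin y$.

The function $b$ depends on $y$ only through $\cos^2y$. So $\partial_yX_1$ is odd about $y=\pm\pi/2$, and it also vanishes at $t=0$. Thus $\partial_yX_1=t\cos y\;\gamma(t,y)$ with $\gamma$ smooth. For small $\delta$, set

$$X=t\sin y+\delta^2X_1,\qquad B=\frac{\delta\,b}{\sqrt{\langle F'^2\rangle(1+\delta^2\gamma)}} .$$

Then $\langle F'^2\rangle B^2X_y=\delta^2t\,b^2\cos y$, so (C.4) holds exactly.

Apply Lemma C.4 with $N=K=\lceil(\sigma_1/\nu)^{1/2}\rceil$. The resulting path starts at $(1+\delta^2)\phi_0$ and ends at

$$\phi_0+K^{-1}\nabla^\perp\big(a(x_2)F(Kx_1)\big),\qquad0<a=B(0,\cdot)\le C\delta .$$

Divide (C.5) by $\delta^2$ and let $\delta\to0$, with $h$ and $L$ fixed. The term $\Xi=O(\delta^2)$ disappears. By (C.6), the limit is at most

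$$C\int_I\!\int_{\mathbb T}\Big(\frac{(\partial_tQ_0)^2}{\sigma_1q_0^2}+\sigma_1Q_0^2\Big)\,dy\,dt,$$

with $C$ independent of $h$ and $L$.

On the support of $\partial_tQ_0$ we have $|t|\ge L$. So (C.14) gives $(\partial_tQ_0)^2q_0^{-2}\le CL^{-4}(1+L^2\cos^2y)^{-1}$, whose mean in $y$ is $O(L^{-5})$. The last display is therefore at most $C(\sigma_1^{-1}L^{-4}+\sigma_1L)\le C\varepsilon$.

Fix $\delta$ so small that the limiting action of this path is at most $2C\varepsilon\delta^2$. Append the path from Lemma C.6 with $U=\sin x_2$. Its limiting action is at most $5\varepsilon\|a\|^2\le C\varepsilon\delta^2$. ∎

**Proof of Theorem 3.3.** Let $\rho_j=(1+\delta^2)^{-j}$. Take the cycle of Lemma C.7 at viscosity $\nu/\rho_j$ and scale it by $\rho_j$. It then leads from $\rho_{j-1}\phi_0$ to $\rho_j\phi_0$ at viscosity $\nu$. For fixed $n$, the first $n$ cycles have bounded total duration as $\nu\to0$, and limiting action at most

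$$C\varepsilon\delta^2\sum_{j\ge1}\rho_j^2\le C\varepsilon .$$

Lemma C.3, with $u\equiv\phi_0$ and $g=-\phi_0$, gives a path from $\phi_0$ to $0$ in unit time whose action is bounded by an absolute constant. Its rescaling removes $\rho_n\phi_0$ with action at most $C\rho_n^2$. Choose $n$ with $\rho_n^2\le\varepsilon$. Since $\varepsilon$ is arbitrary, $\phi_0$ can be brought to rest with arbitrarily small action, in a time that is bounded as $\nu\to0$.

For a general mode, let $O$ be the integer matrix with rows $k^\perp$ and $k$. The map $v\mapsto|k|^{-1}O^{\mathsf T}v(|k|t,Ox)$ divides the viscosity by $|k|$ and preserves the action. It sends $\phi_0$ to $|k|^{-1}k^\perp\sin(k\cdot x)$. A translation and a scaling by $\sqrt2$ now give $v^-$.

To obtain $v^+$, apply Lemma C.1(ii) to the decaying path for the mode $-\phi$. ∎

### C.3 Proof of Theorem 3.2

Write $f_*=\|f\|_{L^2H^{-1}}$. Applying (C.1) to both $v$ and $u$ gives

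$$E_\nu(\eta;\phi)\le2\|u_0\|+\frac{\eta+2f_*}{\sqrt{2\nu}} .$$

For the lower bound, fix $\varepsilon>0$ and let $A\ge\max(1/\nu_\varepsilon,\,2T_\varepsilon/T)$. We build a prediction in three pieces.

1. On $[0,T/2]$, apply Lemma C.3 to the unforced solution with datum $u_0$. This joins $u_0$ to $0$ with action at most a constant $C$ independent of $\nu$.
2. Stay at rest.
3. Finish at time $T$ with the path $v^+$ for viscosity $\nu/A$, scaled by $A$. It lasts at most $T/2$ and has action at most $(1+\varepsilon)A^2$.

This prediction satisfies

$$(v(T)-u(T),\phi)\ge A-C,\qquad\eta_1(v)\le f_*+\sqrt{2\nu}\,\big(C+(1+\varepsilon)A^2\big)^{1/2}.$$

When $\eta/(\sqrt\nu+f_*)$ is large, we can choose an admissible $A$ that makes the last expression equal to $\eta$. Thus the lower limit of $\sqrt{2\nu}\,E_\nu/\eta$ is at least $(1+\varepsilon)^{-1/2}$, uniformly in $\nu$. Letting $\varepsilon\to0$ proves the first assertion.

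If $u_0=0$ and $f=0$, then (C.1) gives $|(v(T),\phi)|\le\|v(T)\|\le\eta_1(v)/\sqrt{2\nu}$. By the first assertion, neither constant can be lowered. ∎
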